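# The share of marginally efficient extreme points in sign-invariant multiple objective linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishii and Kuno showed that a criterion attains its minimum over the efficient set at a marginally efficient extreme point. In this paper, we ask what share of the efficient extreme points is marginal. We consider data in general position with $p$ criteria and $d$ nonbasic variables, and count over all sign changes of the variables and the criteria. We first derive explicit lower and upper bounds on the share. The lower bound is attained for every problem size. The upper bound is attained on a box, and is approached within $1/\sqrt{p-1}$ for any number of equality constraints. In particular, the $d$-dimensional box admits criteria in general position for which every efficient extreme point is marginal, whichever criteria are maximized or minimized, if and only if $d\le p(p-1)$. We then show that, on a box with $p\to\infty$ and $p^2/d\to c>0$, a fixed number $r$ of criteria can be dispensable at almost every efficient extreme point if and only if $c\ge r$.

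**Key words:** Multiple objective linear programming, efficient set, nadir point, sign-invariant model, hyperplane arrangement.

## 1. Introduction

A multiple objective linear program usually has far more efficient solutions than a decision maker can inspect. They are therefore often summarized by the range of each criterion over the efficient set. The upper end of a range is the value of a linear program. The lower end, or nadir value, is the value of a nonconvex program, and it is desirable to find it without visiting every efficient extreme point.

Ishii and Kuno [10] divided these points into two families. A point is *internally efficient* if all nonzero weight vectors that make it optimal are strictly positive, and *marginally efficient* otherwise. They showed that only the marginal points need be examined, and gave a pivoting algorithm that does so for three criteria. Ehrgott and Tenfelde-Podehl [6] obtained nadir values from the subproblems with one criterion removed, and Alves and Costa [2] gave an exact method working in weight space. The related question of how many criteria are needed to decide efficiency is studied in [5].

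This reduction raises a question: how many efficient extreme points does it discard, and can it fail to discard any? The average number of *all* efficient extreme points has been studied by Haimovich [8] in a sign-invariant model of the kind introduced in [1], and by Küfer [11] in a rotation-invariant model; see also [4]. Sign-invariant counts rest on Schläfli's formula for hyperplane arrangements [9]. That formula also counts the points that are efficient for one prescribed subset of the criteria. A point may be efficient for several subsets, however, so such counts determine the marginal share only within a factor of $p$. The overlaps depend on the data, and we know of no earlier study of their extremes.

In this paper, we will determine the least and the greatest marginal share in the sign-invariant model, assuming general position. The least share is found exactly. The greatest is found exactly for boxes and for two further ranges of sizes, and within $1/\sqrt{p-1}$ otherwise. Section 2 derives the bounds. Section 3 constructs problems with a large share from polynomials evaluated at equiangular nodes. In Section 4, we let the number of criteria grow and find the threshold for dropping $r$ criteria at once. Section 5 specializes the results to the tricriteria case.

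## 2. Structure of the Problem

Consider the problem

$$\mathrm{MP}\quad\left|\begin{array}{ll}\text{‘Maximize’}&\mathbf z=\mathbf C\mathbf x\\ \text{subject to}&\mathbf A\mathbf x=\mathbf b,\quad \mathbf x\ge\mathbf 0,\end{array}\right.$$

where $\mathbf A\in\mathbb R^{m\times n}$ and $\mathbf C\in\mathbb R^{p\times n}$. We allow $m=0$, and write

$$d=n-m,\qquad q=p-1,\qquad \gamma=p(p-1)/d,\qquad x_+=\max\{x,0\}.$$

For a partition $[\mathbf B,\mathbf N]$ of $\mathbf A$ with basis $\mathbf B$, let

$$\bar{\mathbf C}=\mathbf C_N-\mathbf C_B\mathbf B^{-1}\mathbf N,\qquad \Lambda[\mathbf B]=\{\boldsymbol\lambda\in\mathbb R^p\mid\boldsymbol\lambda\bar{\mathbf C}\le\mathbf 0\}.$$

If $\operatorname{rank}\bar{\mathbf C}<p$, then $\Lambda[\mathbf B]$ contains a line, and $\mathbf B$ cannot give an internally efficient point. We therefore suppose throughout that $d\ge p\ge2$ and that the data are in general position in the following sense.

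**Assumption 2.1.** Any $m$ columns of $[\mathbf A,\mathbf b]$ are linearly independent. For every basis, every square submatrix of $\bar{\mathbf C}$ is nonsingular.

Extreme points then correspond one-to-one to feasible bases. An extreme point is efficient if and only if its cone $\Lambda[\mathbf B]$ contains a positive vector [14].

**Definition 2.1.** Let $0\le r\le p-1$. The extreme point with basis $\mathbf B$ is *$r$-marginal* iff $\Lambda[\mathbf B]$ contains a nonzero $\boldsymbol\lambda\ge\mathbf 0$ with at least $r$ zero components.

Let $\bar{\mathbf C}^j$ be the $j$th column of $\bar{\mathbf C}$. By Assumption 2.1, any $p$ of the $d+p$ linear forms

$$\lambda_1,\dots,\lambda_p,\quad \boldsymbol\lambda\bar{\mathbf C}^1,\dots,\boldsymbol\lambda\bar{\mathbf C}^d\tag{2.1}$$

are independent. The forms vanishing at a given $\boldsymbol\lambda\ne\mathbf 0$ can thus be given arbitrary small values by moving $\boldsymbol\lambda$. Hence we may require in Definition 2.1 that $\boldsymbol\lambda\bar{\mathbf C}<\mathbf 0$ and that exactly $r$ components vanish.

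It follows that a point is $r$-marginal if and only if it is efficient for some $p-r$ of the criteria. The 0-marginal points are the efficient ones, and the 1-marginal points are the marginally efficient ones of [10].

### 2.1. Sign classes and cells

The *sign class* of MP consists of the $2^{n+p}$ problems obtained by changing the signs of columns, simultaneously in $\mathbf A$ and $\mathbf C$, and the signs of rows of $\mathbf C$. Their feasible sets may be empty or unbounded. Let $M_r$ be the total number of $r$-marginal extreme points of these problems. Our object is the share

$$\mu_r=M_r/M_0 .$$

It has two further interpretations.

* **Random problems.** We will see that $M_0$ depends only on $(m,n,p)$. For any distribution invariant under the sign changes and satisfying Assumption 2.1 almost surely, the expected numbers of $r$-marginal and of efficient extreme points therefore have ratio $\mathbb E\mu_r$.
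* **Boxes.** The vertices of $[0,1]^d$ have the cones $\{\boldsymbol\lambda\mid\boldsymbol\lambda\mathbf C\operatorname{diag}(\boldsymbol\tau)\le\mathbf 0\}$, $\boldsymbol\tau\in\{\pm1\}^d$. For $m=0$, then, $M_r$ also counts the $r$-marginal vertices of the box, summed over the $2^p$ ways of maximizing or minimizing each criterion.

Linear forms on an $s$-dimensional space are in *general position* if any $s$ or fewer are independent. By Schläfli's formula [9], $N\ge1$ such forms take exactly

$$Z(N,s)=2\sum_{k=0}^{s-1}\binom{N-1}{k}$$

sign vectors without zeros, where $Z(N,0)=0$. Pascal's and Vandermonde's identities give

$$Z(d,h+1)-Z(d,h-1)=2\binom dh,\qquad \sum_{j=0}^p\binom pjZ(d,p-j)=Z(d+p,p).\tag{2.2}$$

Fix a basis. The $d$ forms $\boldsymbol\lambda\bar{\mathbf C}^j$ divide $\mathbb R^p$ into open convex *chambers*. All the forms (2.1) together divide it into *cells*. A cell inside a chamber $K$ is *$r$-marginal* if its closure contains a point of $K$ with at least $r$ zero components. A chamber is *uncut* if it meets no hyperplane $\lambda_i=0$.

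For $S\subset\{1,\dots,p\}$, let $H_S=\{\boldsymbol\lambda\mid\lambda_i=0,\ i\in S\}$. Applying Schläfli's formula within $H_S$, we find that

$$H_S\ \text{meets exactly}\ Z(d,p-|S|)\ \text{chambers}.\tag{2.3}$$

The next lemma uses the standard sign-invariance argument [1, 8].

**Lemma 2.1.** *$M_r$ is the number of $r$-marginal cells, summed over all $\binom nm$ bases. In particular, $M_0=\binom nmZ(d+p,p)$, and $M_0-M_1$ is the total number of uncut chambers.*

*Proof:* Fix the index set of a basis. Changing the sign of a basic column changes the sign of one component of $\mathbf B^{-1}\mathbf b$ and leaves $\bar{\mathbf C}$ unchanged. Hence exactly one choice of the basic signs is feasible.

Row signs $\boldsymbol\sigma$ and nonbasic signs $\boldsymbol\tau$ replace $\bar{\mathbf C}$ by $\operatorname{diag}(\boldsymbol\sigma)\bar{\mathbf C}\operatorname{diag}(\boldsymbol\tau)$. The resulting extreme point is $r$-marginal exactly when $(\boldsymbol\sigma,-\boldsymbol\tau)$ is the sign vector of an $r$-marginal cell.

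Finally, an uncut chamber is a cell that is not 1-marginal. In any other chamber, a segment joining two cells shows that each cell is 1-marginal. ■

### 2.2. The least share

For $T\subset\{\pm1\}^p$, let $\Sigma(T)$ be the family of sets $S$ such that $T$ contains $2^{|S|}$ vectors agreeing outside $S$. We use the reverse Sauer inequality [3]; see [12] for the connection between such families and the orthants met by a convex set.

**Lemma 2.2.** $|T|\ge|\Sigma(T)|$.

*Proof:* The case $p=0$ is trivial. Split $T$ by its last component into $T^+,T^-\subset\{\pm1\}^{p-1}$, and let $S\in\Sigma(T)$. If $p\notin S$, then $S\in\Sigma(T^+)\cup\Sigma(T^-)$. If $p\in S$, then $S\setminus\{p\}\in\Sigma(T^+)\cap\Sigma(T^-)$. Thus $|\Sigma(T)|\le|\Sigma(T^+)|+|\Sigma(T^-)|$, and induction applies. ■

**Theorem 2.3.** *Under Assumption 2.1, for $0\le r\le p-1$,*

$$\mu_r\ \ge\ \underline\mu_r:=\frac1{Z(d+p,p)}\sum_{j=0}^p\binom pjZ\bigl(d,\,p-\max\{j,r\}\bigr).\tag{2.4}$$

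*For every $m\ge0$ and $d\ge p\ge2$, equality holds for all $r$ with the data*

$$a_{hj}=j^{\,h-1},\qquad b_h=(n+1)^{h-1},\qquad c_{ij}=j^{\,m+i-1}.\tag{2.5}$$

*Proof:* Fix a basis. For a chamber $K$, let $T_K^r$ be the set of sign vectors of $\boldsymbol\lambda$ on its $r$-marginal cells, and let $\Sigma_K=\{S\mid K\cap H_S\ne\emptyset\}$.

Suppose $S'\in\Sigma_K$ and $|S'|\ge r$. Since $K$ is open, it contains a point whose zero components are exactly those in $S'$. The $2^{|S'|}$ cells around this point are $r$-marginal, so every subset of $S'$ belongs to $\Sigma(T_K^r)$.

For each $S$, fix a superset $S'$ of size $\max\{|S|,r\}$. By (2.3), $S$ belongs to $\Sigma(T_K^r)$ for at least $Z(d,p-|S'|)$ chambers. Summing Lemma 2.2 over chambers and bases proves (2.4).

For $r=0$, the inequalities $|T_K^0|\ge|\Sigma_K|$ add up to the second identity in (2.2). Hence every chamber $K$ has exactly $|\Sigma_K|$ cells. Also, $K$ has no $r$-marginal cell unless $\Sigma_K$ contains a set of size $r$. Consequently, equality holds in (2.4) whenever the set of chambers meeting $H_S$ depends only on $|S|$.

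Now take the data (2.5). By Descartes' rule of signs, a nonzero polynomial with at most $s$ terms has at most $s-1$ positive roots. Thus the Vandermonde matrices in (2.5) have no singular square submatrix. Each minor of $\bar{\mathbf C}$ is, up to sign, a minor of $\left[\begin{smallmatrix}\mathbf A\\ \mathbf C\end{smallmatrix}\right]$ divided by $\det\mathbf B$. This verifies Assumption 2.1.

For nonzero $\boldsymbol\lambda\in H_S$, the vector $\boldsymbol\lambda\bar{\mathbf C}$ lists the values of a polynomial at the nonbasic indices. This polynomial has at most $m+p-|S|$ terms and vanishes at the $m$ basic indices. After division by the corresponding $m$ linear factors, its values have fewer than $p-|S|$ sign changes.

There are exactly $Z(d,p-|S|)$ sign sequences with this property, so by (2.3) all of them occur. The chambers meeting $H_S$ therefore depend only on $|S|$. ■

For $r=1$, the bound reads $\underline\mu_1=1-2\binom{d-1}{q}/Z(d+p,p)$.

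### 2.3. An upper bound on the share

**Theorem 2.4.** *Under Assumption 2.1,*

$$\mu_1\ \le\ \overline\mu:=1-\frac{2\binom dq(1-\gamma)_+}{Z(d+p,p)}.\tag{2.6}$$

*Proof:* By (2.3), each hyperplane $H_{\{i\}}$ meets $Z(d,p-1)$ chambers. For $i\ge2$, at least $Z(d,p-2)$ of them also meet $H_{\{1\}}$. The number of cut chambers is thus at most

$$Z(d,p-2)+p\,[Z(d,p-1)-Z(d,p-2)]=Z(d,p-2)+2p\binom{d-1}{q-1}.$$

By (2.2), at least $2\binom dq-2p\binom{d-1}{q-1}=2\binom dq(1-\gamma)$ chambers are uncut. Now apply Lemma 2.1. ■

## 3. Construction of Problems with the Greatest Share

The last proof tells us what to look for. The $p$ hyperplanes should nearly share a subspace of codimension two, and should cut the chambers away from that subspace with as little repetition as possible.

We achieve this in a space of polynomials, where the argument of $P(\mathrm i)$ is a sum of angles attached to the roots of $P$. The device of classifying subsets by their sum in a cyclic group is familiar from constant weight codes [7] and from configurations with few ordinary hyperplanes [13].

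### 3.1. Cutting the chambers by a pencil

Let $\mathcal P_h$ be the space of real polynomials of degree at most $h$. Given integers $n,k\ge1$ and a real number $\omega$, put $\theta_j=\pi(j-\frac12)/n$ and define the linear forms

$$e_j(P)=P(-\cot\theta_j),\qquad \varphi_l(P)=\operatorname{Im}\bigl(\mathrm e^{-\mathrm i(\omega+\pi l/k)}P(\mathrm i)\bigr)\tag{3.1}$$

for $j=1,\dots,n$ and $l=1,\dots,k$.

For $h\ge1$ and a set $J$ of $m<n$ indices, let

$$V_J=\{P\in\mathcal P_{h+m}\mid e_j(P)=0,\ j\in J\}.$$

This space has dimension $h+1$. The other $d=n-m$ forms $e_j$ are in general position on it and divide it into chambers. We call a chamber uncut if no $\varphi_l$ has a zero in it.

The points $\theta_j$, $j\notin J$, divide the circle $\mathbb R/\pi\mathbb Z$ into $d$ open arcs. For a set $G$ of arcs, let $\pi\ell(G)$ be their total length.

**Lemma 3.1.** *If $\omega$ is uniformly distributed on $[0,\pi/k]$, the expected number of uncut chambers of $V_J$ is at most*

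$$2\sum_{|G|=h}\bigl(1-k\,\ell(G)\bigr)_+ .$$

*Proof:* Let $L_\rho(x)=x\sin\rho+\cos\rho$. Then

$$L_\rho(\mathrm i)=\mathrm e^{\mathrm i\rho},\qquad \sin\theta\;L_\rho(-\cot\theta)=\sin(\theta-\rho).$$

Each $P\in V_J$ factors as $P=Q\prod_{j\in J}L_{\theta_j}$ with $Q\in\mathcal P_h$. Put $f(\theta)=\sin^h\theta\;Q(-\cot\theta)$. This is a homogeneous polynomial of degree $h$ in $\cos\theta$ and $\sin\theta$, so $f(\theta+\pi)=(-1)^hf(\theta)$. The chamber of $P$ determines the set of arcs at whose two ends $f$ has opposite signs.

Take a set $G$ of $h$ arcs, represented by real intervals, and let $\rho_g$ vary in the arc $g\in G$. The polynomials with $Q=\pm\prod_gL_{\rho_g}$ stay in two opposite chambers. For these, $f=\pm\prod_g\sin(\theta-\rho_g)$ changes sign exactly across the arcs of $G$. In this way we obtain $2\binom dh$ distinct chambers.

The multiples of $x^2+1$ in $V_J$ form a space of dimension $h-1$, which meets $Z(d,h-1)$ chambers. For a nonzero multiple, $f$ has at most $h-2$ zeros modulo $\pi$, so these chambers differ from the previous ones. They are cut, because $P(\mathrm i)=0$ for every such multiple. By (2.2), we have now listed all chambers.

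For the polynomials attached to $G$, we have

$$P(\mathrm i)=\pm\exp\Bigl(\mathrm i\sum_{j\in J}\theta_j+\mathrm i\sum_{g\in G}\rho_g\Bigr).$$

The angle sweeps out an open interval of length $\pi\ell(G)$. Both chambers are cut if this interval meets $\omega+(\pi/k)\mathbb Z$. This happens with probability $\min\{1,k\ell(G)\}$. ■

Each $\varphi_l$ is a nonzero form on $V_J$, and the chambers are open. Hence *a sufficiently small perturbation of the $\varphi_l$ leaves every cut chamber cut*.

### 3.2. From linear forms to data

**Lemma 3.2.** *Let $e_1,\dots,e_n,\varphi_1,\dots,\varphi_p$ be any forms in general position on a space $V$ of dimension $m+p$. There are data satisfying Assumption 2.1 with the following property. For each basis, with index set $J$, the forms (2.1) are, up to a linear isomorphism, the restrictions of the $\varphi_i$ and the $e_j$, $j\notin J$, to $\bigcap_{j\in J}\ker e_j$.*

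*Proof:* Choose a basis $u_1,\dots,u_m$ of $\bigcap_i\ker\varphi_i$, and vectors $v_1,\dots,v_p$ with $\varphi_l(v_i)=\delta_{li}$. Set $a_{hj}=e_j(u_h)$ and $c_{ij}=e_j(v_i)$. Any $m$ columns of $\mathbf A$ are independent, and a generic $\mathbf b$ extends this property to $[\mathbf A,\mathbf b]$.

The vector $P=\sum\lambda_iv_i+\sum y_hu_h$ satisfies $\varphi_i(P)=\lambda_i$ and $(e_j(P))_j=\boldsymbol\lambda\mathbf C+\mathbf y\mathbf A$. Its basic values vanish exactly when $\mathbf y=-\boldsymbol\lambda\mathbf C_B\mathbf B^{-1}$. Its nonbasic values are then $\boldsymbol\lambda\bar{\mathbf C}$. General position passes to the restricted forms, which gives the condition on $\bar{\mathbf C}$. ■

**Theorem 3.3.** *For every $m\ge0$ and $d\ge p\ge2$, there are data satisfying Assumption 2.1 with*

$$\mu_1\ge\overline\mu-1/\sqrt{p-1}.$$

*They attain $\mu_1=\overline\mu$ if $m=0$, or $n\le p(p-1)$, or $d\ge(p-1)(p+m)$.*

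*Proof:* Use (3.1) on $\mathcal P_{q+m}$ with $k=p$ and $h=q$. Choose $\omega$ so that the number of uncut chambers, summed over all $J$, is at most its mean. Perturb the $\varphi_l$ slightly so that all $n+p$ forms are in general position, and apply Lemma 3.2. Lemmas 2.1 and 3.1 give

$$1-\mu_1\le\frac{2\binom dq}{Z(d+p,p)}\;\mathbb E(1-p\ell)_+,\tag{3.2}$$

where $\ell=\ell(G)$ for a uniformly chosen pair $(J,G)$.

We have $\mathbb E\ell=q/d$ and $q/n\le\ell\le(q+m)/n$. If $n\le pq$ or $n\ge p(q+m)$, then $1-p\ell$ does not change sign, and so $\mathbb E(1-p\ell)_+=(1-\gamma)_+$. The second condition is equivalent to $d\ge q(p+m)$, and one of the two holds when $m=0$. Together with Theorem 2.4, this proves the cases of equality.

In general, list the arcs starting from a uniformly chosen nonbasic node. Their lengths, in units of $\pi/n$, form a uniformly random composition of $n$ into $d$ positive parts. Hence $n\ell-q$ is beta-binomial with parameters $(m;q,d-q)$, and

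$$\operatorname{Var}\ell=\frac mn\cdot\frac{q(d-q)}{d^2(d+1)}\le\frac q{d^2}.\tag{3.3}$$

Since $\mathbb E(p\ell)=\gamma$, it follows that

$$\mathbb E(1-p\ell)_+-(1-\gamma)_+\le\tfrac12\,\mathbb E|p\ell-\gamma|\le\frac{\gamma}{2\sqrt q}.$$

The factor in front of the expectation in (3.2) is at most

$$\binom dq\Big/\binom{d+q}q\le(1+q/d)^{-q}\le d/q^2 .$$

Therefore $\overline\mu-\mu_1\le p/(2q^{3/2})\le1/\sqrt q$. ■

**Corollary 3.4.** *Consider $p$ criteria on $[0,1]^d$ whose matrix has no singular square submatrix. If $d>p(p-1)$, some choice of maximization or minimization for each criterion yields an internally efficient vertex. If $d\le p(p-1)$, there is such a matrix for which no choice does.*

*Proof:* We have $\overline\mu=1$ exactly when $\gamma\ge1$. Apply Theorems 2.4 and 3.3 with $m=0$. ■

## 4. Problems with Many Criteria

In this section, $r\ge1$ is fixed, $p\to\infty$, and $d=d(p)$ satisfies $\gamma\to c\in(0,\infty)$. Then $p/d\to0$, and the sums defining $Z(d,p-j)$ and $Z(d+p,p)$ are asymptotic to their last terms. Since

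$$\binom{d-1}{q}\Big/\binom{d+p-1}{q}=\prod_{h=1}^{q}\Bigl(1-\frac p{d+p-h}\Bigr)\to \mathrm e^{-c},$$

we have, for each fixed $j\ge0$,

$$Z(d,p-j)/Z(d+p,p)\sim \mathrm e^{-c}(p/d)^j.\tag{4.1}$$

### 4.1. Limits of the share

**Theorem 4.1.** *For any $m=m(p)$ and any sequence of data satisfying Assumption 2.1,*

$$\mathrm e^{-c}\sum_{j\ge r}\frac{c^j}{j!}\ \le\ \liminf\mu_r\ \le\ \limsup\mu_r\ \le\ 1-\mathrm e^{-c}\Bigl(1-\frac cr\Bigr)_+ .$$

*Whatever $m(p)$ is, the left bound is attained for every $r$, and the right bound is attained for $r=1$.*

*Proof:* By (2.2) and (4.1),

$$1-\underline\mu_r=\sum_{j<r}\binom pj\frac{Z(d,p-j)-Z(d,p-r)}{Z(d+p,p)}\ \to\ \mathrm e^{-c}\sum_{j<r}\frac{c^j}{j!}.$$

The assertions about the left bound thus follow from Theorem 2.3.

A chamber containing an $r$-marginal cell meets at least $r$ of the hyperplanes $H_{\{i\}}$. By (2.3), at most $pZ(d,p-1)/r$ chambers do so. Hence at least $Z(d,p)-pZ(d,p-1)/r$ cells are not $r$-marginal, and (4.1) gives the right bound. For $r=1$, this bound is the limit of $\overline\mu$, so it is attained by Theorem 3.3. ■

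By mixing the two extremal sign classes, we see that the limits of $\mathbb E\mu_1$ over sign-invariant distributions fill exactly the interval

$$\bigl[\,1-\mathrm e^{-c},\ \ 1-\mathrm e^{-c}(1-c)_+\bigr].$$

### 4.2. Dropping several criteria

Theorem 4.1 shows that $\mu_r\to1$ requires $c\ge r$. For the converse, we place $r$ copies of the construction far apart on the real line.

**Theorem 4.2.** *Let $m=0$. There is a sequence of matrices $\mathbf C$ satisfying Assumption 2.1 with $\mu_r\to1$ if and only if $c\ge r$.*

*Proof:* It remains to treat $c\ge r$. Split $d=d_1+\dots+d_r$ and $p=k_1+\dots+k_r$ as evenly as possible, and put $n_s=d_s+k_s$. Let *group $s$* consist of the forms (3.1) on $\mathcal P_q$, with $n=d_s$, $k=k_s$ and an offset $\omega_s$.

*Step 1: cells within each group.* Let $u_s(h)$ be the number of uncut chambers when group $s$ is restricted to $\mathcal P_h$. Lemma 3.1 bounds its mean over $\omega_s$:

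$$\mathbb E\,u_s(h)\le2\binom{d_s}h\Bigl(1-\frac{k_sh}{d_s}\Bigr)_+\le2\binom{n_s-1}h\Bigl(1-\frac{k_sh}{d_s}\Bigr)_+.\tag{4.2}$$

This also holds trivially for $h=0$.

Given the offsets, perturb the forms $\varphi_l$ without increasing any $u_s(h)$. We can do this so that, for every $h\le q$, each group together with the coefficient of $x^h$ is in general position on $\mathcal P_h$.

Call a cell of group $s$ in $\mathcal P_h$ *proper* if the coefficient of $x^h$ is positive throughout it. The number of proper cells is

$$\tfrac12\,[Z(n_s,h+1)-Z(n_s,h)]=\binom{n_s-1}h.$$

Neither the sign vector of a proper cell nor its negative is realized by a polynomial of lower degree. Thus this vector, even up to sign, determines both $h$ and the proper cell.

Consider tuples of proper cells, one from each group, whose degrees satisfy $h_1+\dots+h_r=q$. There are $\binom{d+p-r}q$ such tuples. Call a tuple *good* if none of its cells is an uncut chamber. By (4.2), the offsets can be chosen so that the fraction of tuples that are not good is at most

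$$\sum_{s=1}^r\mathbb E\Bigl(1-\frac{k_sh_s}{d_s}\Bigr)_+,\tag{4.3}$$

where the expectation refers to a uniformly chosen tuple.

The degree $h_s$ is hypergeometric, with mean asymptotic to $p/r$ and variance at most $p$. Hence $k_sh_s/d_s\to c/r\ge1$ in probability, and (4.3) tends to zero.

*Step 2: joining the groups.* Each cell of a good tuple has a facet on the kernel of some $\varphi_l$. By general position, the coefficient of $x^{h_s}$ is positive at a generic point of that facet. We can therefore choose monic polynomials $P_s^0$ and $P_s^1$ of degree $h_s$ such that $P_s^0$ lies in the cell and the sign vector of $P_s^1$ differs from it only in this $\varphi_l$.

For $R>0$, replace every form $\psi$ of group $s$ by the form $P\mapsto\psi\bigl(P(x+sR)\bigr)$ on $\mathcal P_q$. For $\boldsymbol\varepsilon\in\{0,1\}^r$, put

$$P^{\boldsymbol\varepsilon}(x)=\prod_{s=1}^rP_s^{\varepsilon_s}(x-sR).$$

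As $R\to\infty$, we have, coefficient by coefficient,

$$P^{\boldsymbol\varepsilon}(x+sR)\Big/\prod_{t\ne s}\bigl((s-t)R\bigr)^{h_t}\ \longrightarrow\ P_s^{\varepsilon_s}(x).$$

For large $R$, group $s$ therefore has the same signs on $P^{\boldsymbol\varepsilon}$ as it had on $P_s^{\varepsilon_s}$, up to a common factor $\pm1$ independent of $\boldsymbol\varepsilon$.

Only finitely many polynomials are involved, so one $R$ serves for all good tuples. Perturb the resulting $d+p$ forms into general position without changing any of these signs. Lemma 3.2 then gives a matrix $\mathbf C$.

*Step 3: counting.* For a good tuple, the $2^r$ polynomials $P^{\boldsymbol\varepsilon}$ take all sign combinations on $r$ of the forms $\varphi_l$, and agree in sign on every other form.

A convex set meeting every open orthant of $\mathbb R^r$ contains the origin. Hence some convex combination of the $P^{\boldsymbol\varepsilon}$ makes those $r$ forms vanish and preserves all other signs. The cells of $\pm P^{\mathbf 0}$ are thus $r$-marginal.

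By Step 1, different tuples give different pairs of cells. Consequently,

$$\mu_r\ge(1-o(1))\;2\binom{d+p-r}{q}\Big/Z(d+p,p)\to1 .\qquad■$$

## 5. Results for the Tricriteria Case

For $p=3$ and $d\ge6$, Theorems 2.3 and 2.4 become

$$\frac{8d+6}{d^2+5d+8}\ \le\ \mu_1\ \le\ \frac{12d+2}{d^2+5d+8}.\tag{5.1}$$

Table 5.1 lists some values.

**Table 5.1.** Bounds on the marginal share for three criteria.

| $d$ | 6 | 7 | 20 | 100 | 200 |
|---|---|---|---|---|---|
| lower bound | 0.730 | 0.674 | 0.327 | 0.077 | 0.039 |
| upper bound | 1 | 0.935 | 0.476 | 0.114 | 0.059 |

The lower bound is attained for every $m$, and the upper bound whenever $d\ge2m+6$. For any other $m$, the upper bound is attained up to $O(d^{-2})$. Indeed, for $d>6$, the inequality $(x-a)_+\le x^2/(4a)$ with $a=1-\gamma$, together with (3.3), gives

$$\mathbb E(1-3\ell)_+-(1-\gamma)=\mathbb E(3\ell-1)_+\le\frac{9\operatorname{Var}\ell}{4(1-\gamma)}=O(d^{-2}).$$

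The critical case $d=6$ has a simple picture. The side lines of a regular hexagon divide the projective plane into 16 regions. Each region other than the hexagon covers an angle of $60^\circ$ in the pencil of lines through the centre. Three lines of that pencil, $60^\circ$ apart and through no vertex of the arrangement, therefore cut every region. By Theorem 2.4, no three lines in general position do the same for seven lines.

The bounds also describe the algorithm of [10] on a box. While the weights move along the edge between two criteria, a variable changes its value once if its two profits have opposite signs, and not at all otherwise. Summed over the eight choices of maximization or minimization, the three stages thus take exactly $12d$ pivoting operations. They visit between $8d+6$ and $12d+2$ of the $d^2+5d+8$ efficient extreme points.

All our shares refer to a whole sign class. They do not bound the share of an individual problem, or of the positive test data used in [10]. The exact maximum of $\mu_1$ for the values of $m$ not covered by the equality cases of Theorem 3.3 remains open, as does the greatest limit of $\mu_r$ when $r\ge2$ and $c<r$.
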